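# Tight Hardness of Approximating k-Anonymity under the Planted Dense Subhypergraph Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-anonymity by suppression, one hides as few entries of a table as possible so that every record becomes identical to at least $k-1$ others. Aydin, Lin, Woodruff and Zhong showed, under the dense vs random conjecture, that anonymizing a *single* record among $n=k^c$ is hard to approximate within $k^{1-O(1/c)}$. They asked whether a similar bound holds for the whole table.

We prove such a bound, assuming the form of the conjecture in which the dense subhypergraph is planted at random and the distinguishers are polynomial-size circuits. For all constants $c\ge2$ and $\varepsilon>0$, no polynomial-time algorithm approximates $k$-anonymity within $k^{1-1/c-\varepsilon}$ on binary tables with $n\le k^c$ records. In particular, the ratio $n^{1/4-\varepsilon}$ is impossible. The exponent $1/4$ is tight, since a known algorithm for minimum $k$-union yields an $O(n^{1/4+\varepsilon})$-approximation.

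The main step is a result about planted problems. Under the same conjecture, which concerns one planted subhypergraph, we sample a pseudorandom hypergraph in which *every* edge is covered by one of a small collection of planted vertex sets.

## 1 Introduction

A table is $k$-anonymous [Swe02] if each of its rows occurs at least $k$ times. One way to achieve this is to replace some entries by the symbol $\star$. Every hidden entry is lost to the users of the data, so the goal is to hide as few as possible.

This problem is NP-hard [MW04]. An $O(k)$-approximation can be computed in polynomial time [AFK+05], and an $O(\log k)$-approximation in time $n^{O(k)}$ [PS07, KT12], where $n$ is the number of records. Aydin, Lin, Woodruff and Zhong [ALWZ25] recently obtained the ratio $O(k)$ in nearly-linear time. To the best of our knowledge, the published lower bounds exclude only constant factors [BDVD11].

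To explain this gap, [ALWZ25] introduced *single-point* $k$-anonymity, which asks for the cheapest group containing one given record. Under the dense vs random conjecture for hypergraphs [CDM17], they showed that it is hard to approximate within $k^{1-O(1/c)}$ when $n=k^c$. They left the following question open.

> *Question 1: Is anonymizing the whole table similarly hard to approximate when $n=k^c$?*

The single-point argument does not apply. It hides one cheap group in a random table, and that group contains only a $k/n$ fraction of the records. To change the optimum by a polynomial factor, almost every record must belong to a cheap group.

For minimum $k$-union, the set version of the single-point problem, the best polynomial-time ratio is $n^{1/4\pm\varepsilon}$ under the conjecture [CDM17]. This suggests a more precise question.

> *Question 2: What is the best ratio, as a power of $n$, that a polynomial-time algorithm can achieve for $k$-anonymity?*

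### 1.1 Our Contributions

We answer both questions under the *planted dense subhypergraph conjecture* (Conjecture 2.3). It says that polynomial-size circuits cannot detect, with probability tending to one, a single random subhypergraph planted below the log-density threshold. Algorithms may be randomized, with success probability $2/3$.

**Theorem 1.1.** *Assume Conjecture 2.3, and fix $c\ge 2$ and $\varepsilon>0$. No polynomial-time algorithm approximates $k$-anonymity within $k^{1-1/c-\varepsilon}$, even on binary tables with $n\le k^c$ records and $d=k$ attributes. In particular, none approximates it within $n^{1/4-\varepsilon}$.*

*If the conjecture is assumed only for graphs, then no polynomial-time algorithm approximates $k$-anonymity within $n^{1/8-\varepsilon}$.*

The matching upper bound in terms of $n$ is a short consequence of [CDM17] and [MW04].

**Theorem 1.2.** *For every $\varepsilon>0$, $k$-anonymity over any alphabet has an $O(n^{1/4+\varepsilon})$-approximation running in time polynomial in $n$ and $d$.*

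Theorem 1.1 rests on our main technical result, which passes from one planted subhypergraph to a cover by planted subhypergraphs. Below, the random hypergraph has $\Theta(d^a)$ edges on $d$ vertices, and a planted one has $\Theta(\ell^b)$ edges on $\ell=\lfloor d^\gamma\rfloor$ vertices. The *admissible* parameters are those to which the conjecture applies (Definition 2.2). The main conditions are $b<a$ and $\gamma<1/2$.

**Theorem 1.3.** *Let $(r,a,b,\gamma)$ be admissible, let $C>0$, and assume Conjecture 2.3 for $r$-uniform hypergraphs. There is a randomized polynomial-time algorithm that outputs an $r$-uniform hypergraph $Z$ on $d$ vertices and vertex sets $U_1,\dots,U_M$ of size $\ell$ such that:*

1. *With probability $1-o(1)$, we have $M=O(d^a\ell^{-b}\log d)$ and every edge of $Z$ lies inside some $U_i$.*
2. *Every polynomial-size circuit family distinguishes $Z$ from a random hypergraph of edge probability $d^{a-r}$ with advantage at most $d^{-C}$, for all large $d$.*

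Conjecture 2.3 is formally stronger than the assumption in [ALWZ25], where the dense subhypergraph may be chosen adversarially and the distinguishers are uniform algorithms. We do not know whether that version suffices. We prove a matching upper bound only for the exponent $1/4$, which corresponds to $c=2$. For $c>2$, the ratio $k^{1-1/c}$ is the one that [CDM17, Section 2] attains, up to $k^\varepsilon$, on random planted instances of minimum $k$-union.

### 1.2 Related Work

The log-density threshold was introduced in [BCC+10], and its hardness was conjectured explicitly in [CDK12, CDM17]. Dhawan, Mao and Wein [DMW25] proved that polynomials of degree $d^{o(1)}$ fail at the planted detection problem throughout the range of Conjecture 2.3. In their model each vertex joins the planted set independently. Fu and Sohn [FS26] proved low-degree hardness of the corresponding estimation problem.

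Dughmi [Dug14] showed that recovering many planted cliques is as hard as recovering one, by adding further cliques to the input. In our setting the added edges would have to outnumber the original ones by the approximation ratio. This increases $n$ polynomially and loses the tight exponent.

Theorem 1.3 is an instance of *quiet planting* [KZ09]. Quiet plantings for graph coloring were studied in [BBK+21, KVWX23], with guarantees against restricted classes of algorithms.

Closest to our method is the work of Nagda and Raghavendra [NR25], which follows [HS24]. Under the planted clique hypothesis, they show that efficient tests do essentially no better than low-degree polynomials. They also modify the planted distribution to push the advantage below any fixed inverse polynomial. Our Lemma 4.3 is a sparse counterpart, and we borrow their idea of applying noise to an instance with a slightly stronger signal. In the sparse setting the low-degree likelihood ratio can have unbounded second moment [DMW25], and our proof takes a different route.

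Several other ingredients have known sources. Truncating a likelihood ratio is the idea behind pseudo-calibration [BHK+19]. Lemma 4.1 is in the spirit of the spread lemma [FKNP21, MNSZ22]. The comparison of scales in Lemma 4.3 follows the usual proof of Marchaud's inequality [DL93]. The analysis of our Markov chain resembles the generator form of Stein's method [Bar88].

## 2 Preliminaries

**Notation.** Asymptotics are as $d\to\infty$. For a constant $r$, let $\mathcal E$ be the set of all $r$-subsets of $[d]$, and let $N=|\mathcal E|$. We identify a hypergraph $Z\subseteq\mathcal E$ with its indicator vector $(Z_e)_{e\in\mathcal E}$.

A *test* is a randomized circuit with one output bit, and $f(Z)\in[0,1]$ is the probability that the test $f$ accepts $Z$. A statement holds *for all efficient tests* if, for every constant $B$ and all large $d$, it holds for all tests of size at most $d^B$. Real arithmetic is carried out to polynomially many bits. The resulting errors are exponentially small, and we omit them.

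Let $\mathrm{kl}(x\|q)$ be the relative entropy between Bernoulli distributions with means $x$ and $q$. We use the standard bounds

$$\frac{(x-q)^2}{2\max(x,q)}\le \mathrm{kl}(x\|q)\le\frac{(x-q)^2}{q(1-q)},\qquad \mathrm{kl}(x\|q)\ge x\Big(\ln\frac xq-1\Big).\tag{1}$$

### 2.1 k-Anonymity

**Definition 2.1** ($k$-anonymity)**.** The input is a table of $n\ge k$ records in $\Sigma^d$. For a group $G$ of records, let $\mathrm{nc}(G)$ be the number of attributes on which the records of $G$ do not all agree. A solution is a partition of the records into groups of size at least $k$, and its cost is $\sum_G|G|\cdot\mathrm{nc}(G)$. The minimum cost is denoted by $\mathrm{OPT}$.

This is the usual suppression objective. Records with the same output form a group, and an attribute on which they disagree must be hidden in all of them.

### 2.2 Planted Dense Subhypergraphs

Let $Q_p$ be the distribution that includes each $e\in\mathcal E$ independently with probability $p$. To sample from $P_{p,q}$, first choose a uniformly random set $U\subseteq[d]$ of size $\ell$. Then include each $e$ independently, with probability $q$ if $e\subseteq U$ and with probability $p$ otherwise.

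**Definition 2.2** (Admissible parameters)**.** The constants $(r,a,b,\gamma)$ are *admissible* if $r\ge2$ is an integer and

$$1<a<r,\qquad 0<b<a,\qquad 0<\gamma<1/2,\qquad \gamma(r-b)<r-a.$$

The last condition only says that $q\gg p$ in the following conjecture.

**Conjecture 2.3** (Planted dense subhypergraph)**.** *Let $(r,a,b,\gamma)$ be admissible, and let $\ell=\lfloor d^\gamma\rfloor$, $p=\Theta(d^{a-r})$ and $q=\Theta(\ell^{b-r})$. Every polynomial-size family of tests $(f_d)$ satisfies*

$$\limsup_{d\to\infty}\big(\mathbb E_{P_{p,q}}f_d-\mathbb E_{Q_p}f_d\big)<1.$$

In the notation of [CDM17, ALWZ25], the two log-densities are $\alpha=a-1$ and $\beta=b-1$.

## 3 Hardness of Approximating k-Anonymity

In this section we derive Theorem 1.1 from Theorem 1.3. We show that random hypergraphs give expensive tables and covered hypergraphs give cheap ones, and then we choose the parameters.

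### 3.1 Reduction to Covered Hypergraphs

Fix admissible $(r,a,b,\gamma)$, and let $p=d^{a-r}$ and $Q=Q_p$. The *table of* a hypergraph $Z$ has one record for each edge, namely the indicator vector of that edge in $\{0,1\}^d$.

**Lemma 3.1.** *Let $\delta>0$ be a constant, and let $k\le d$ satisfy $(kd^{-\delta})^rp\le k/10$. With probability $1-o(1)$ over $Z\sim Q$, for every $j\le k$, every group $G$ of at least $j$ records has $\mathrm{nc}(G)\ge jd^{-\delta}-r$.*

*Proof.* The claim is trivial for $j<d^\delta$. For larger $j$, let $v=\lfloor jd^{-\delta}\rfloor$. The expected number of edges inside a fixed set of $v$ vertices is at most $v^rp\le (j/k)^r\cdot k/10\le j/10$. The set therefore contains $j$ edges with probability at most $(j/10)^j/j!\le0.3^j$.

There are at most $d^v\le2^j$ such sets, and $\sum_{j\ge d^\delta}0.6^j=o(1)$. So with probability $1-o(1)$, any $j$ edges cover more than $jd^{-\delta}$ vertices. Each covered vertex is an attribute on which some record of the group equals $1$, and at most $r$ attributes equal $1$ on the whole group. □

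**Lemma 3.2.** *Suppose that $Z$ has $n\ge k$ edges, each inside one of $M$ vertex sets of size $\ell$. Then its table has $\mathrm{OPT}\le2k\ell\,(M+n/k)$.*

*Proof.* Label each edge by a set containing it, and sort the edges by label. Cut the list into $\lfloor n/k\rfloor$ consecutive groups of size between $k$ and $2k-1$. If the $i$-th group uses $m_i$ labels, then its records vanish outside a set of $m_i\ell$ attributes. Since the list is sorted, $\sum_im_i\le M+n/k$. □

**Lemma 3.3.** *Assume Conjecture 2.3 for $r$-uniform hypergraphs. Let $\delta>0$ and $k=k(d)$ satisfy, for large $d$,*

$$d^{2\delta}\le\ell^b\le k\le d\qquad\text{and}\qquad(kd^{-\delta})^rp\le k/10.$$

*Then no polynomial-time algorithm approximates $k$-anonymity within $\ell^{b-1}d^{-2\delta}$ on binary tables with $d$ attributes and at most $d^a$ records.*

*Proof.* Given such an algorithm, consider the following test. On input $Z$, check that $n=|Z|$ lies between $pN/2$ and $d^a$. Run the algorithm on the table of $Z$, and accept if it returns a solution of cost less than $nkd^{-\delta}/4$.

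For $Z\sim Q$, Lemma 3.1 gives $\mathrm{OPT}\ge nkd^{-\delta}/2$ with probability $1-o(1)$. So the test accepts with probability $o(1)$.

Now draw $Z$ as in Theorem 1.3, with $C=1$. The check on $n$ is efficient and passes with probability $1-o(1)$ under $Q$, so the same holds here. Hence, with probability $1-o(1)$, all edges are covered by $M=O(n\ell^{-b}\log d)$ sets. Since $k\ge\ell^b$, Lemma 3.2 gives

$$\mathrm{OPT}=O(nk\,\ell^{1-b}\log d).$$

With probability at least $2/3-o(1)$, the algorithm returns a solution of cost $O(nkd^{-2\delta}\log d)$ and the test accepts. This contradicts item 2 of Theorem 1.3. □

### 3.2 Choosing the Parameters

*Proof of Theorem 1.1.* We may assume $\varepsilon<1/8$. Let $\delta=\varepsilon/5$ and

$$r=\lceil c/\delta\rceil,\qquad a=c,\qquad b=(1-\delta)c,\qquad\gamma=(1-\delta)/c,\qquad k=d.$$

These parameters are admissible, because $\gamma<1/2$ and $\gamma(r-b)<r/2\le r-c$. We have $\ell^b=\Theta(d^{(1-\delta)^2})$ and $(kd^{-\delta})^rp=d^{c-\delta r}\le1$, so Lemma 3.3 applies. The ratio that it excludes has exponent

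$$\gamma(b-1)-2\delta=(1-\delta)^2-\frac{1-\delta}c-2\delta>1-\frac1c-\varepsilon .$$

This proves the first claim. For $c=2$ we have $n\le k^2$, so $n^{1/4-\varepsilon}\le k^{1/2-\varepsilon}$, which proves the second.

For graphs, take $r=2$, $a=4/3$, $b=4/3-\delta$, $\gamma=1/2-\delta$ and $k=\lfloor d^{2/3}\rfloor$. These parameters are admissible. They satisfy $d^{2\delta}\le\ell^b\le k$ and $(kd^{-\delta})^2p\le kd^{-2\delta}$. Lemma 3.3 excludes the ratio $d^{1/6-3\delta}$, which exceeds $n^{1/8-\varepsilon}$ when $n\le d^{4/3}$. □

## 4 Sampling a Pseudorandom Covered Hypergraph

We now prove Theorem 1.3. A union of independent planted subhypergraphs would not work: edges arrive at a vertex in large batches, so the degrees fluctuate too much. We instead start from a random hypergraph and run a Markov chain that inserts planted subhypergraphs and deletes single edges. The deletions cancel whatever an efficient test could notice about the insertions. The proof has four steps.

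1. An efficiently recognizable event that is very rare under $Q$ is also rare under the planted distribution (Lemma 4.2).
2. Consequently, for efficient tests, the planted likelihood ratio can be replaced by a constant-degree polynomial (Lemma 4.3).
3. An average of these polynomials is essentially bounded below by a positive constant, so it can serve as a deletion rate (Lemma 4.4).
4. With these rates, $Q$ is almost stationary for efficient tests (Lemma 4.5), while every initial edge is eventually deleted.

Throughout this section, fix admissible $(r,a,b,\gamma)$ and assume Conjecture 2.3 for this $r$. Let

$$p=d^{a-r},\qquad\tau=\ell^{b-r},\qquad Q=Q_p,\qquad P_t=P_{p,\,p+(1-p)t}.$$

A sample of $P_t$ is obtained from a sample of $Q$ by choosing $U$ and adding each $r$-subset of $U$ with probability $t$. Let $P_t^e$ be $P_t$ conditioned on $e\subseteq U$. This event has probability $\pi=\binom\ell r/N\ge1/N$.

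Choose a constant $\xi\in(0,1)$ so small that $(r,\,a+\xi,\,b+3\xi/\gamma,\,\gamma)$ is admissible. Let

$$H=d^\xi,\qquad\tau_1=H^2\tau,\qquad q_1=p+(1-p)\tau_1 .$$

Then $Hq_1=\Theta(\ell^{\,b+3\xi/\gamma-r})=o(1)$, and the conjecture applies to the pair $P_{Hp,Hq_1}$ and $Q_{Hp}$. We use it only for this pair.

### 4.1 Rare Events Stay Rare

Let $\mathrm{thin}(Y)$ be obtained from $Y$ by keeping each edge independently with probability $1/H$. The first lemma is unconditional. It says that an event of inverse-polynomial probability can be reached by thinning a typical denser sample, once a constant number of edges has been added.

**Lemma 4.1.** *Fix a constant $A$. Let $\mu$ and $\mu'$ be the product distributions on subsets of $\mathcal E$ with marginals $q_e$ and $Hq_e$, where $0<Hq_e\le1/2$. Let $h:2^{\mathcal E}\to[0,1]$ satisfy $\mathbb E_\mu h\ge\eta$, where $d^{-A}\le\eta\le1/d$, and put $g(Y)=\mathbb E\,h(\mathrm{thin}(Y))$. With probability $1-o(1)$ over $Y\sim\mu'$, there is a set $F\subseteq\mathcal E$ with*

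$$|F|\le\frac4\xi\log_d\frac1\eta\qquad\text{and}\qquad g(Y\cup F)\ge\eta^2 .$$

*Proof.* Define the distribution $\nu(Z)=h(Z)\mu(Z)/\mathbb E_\mu h$, so that $\nu\le\mu/\eta$. Reveal $Z\sim\nu$ one coordinate at a time, in a fixed order. Let $x_e$ be the conditional probability that $e\in Z$, given the earlier coordinates. By the chain rule,

$$\mathbb E\sum_e\mathrm{kl}(x_e\|q_e)=\mathrm{KL}(\nu\|\mu)\le\ln(1/\eta)=O(\log d).\tag{2}$$

Let $W=\sqrt H$. Call $e$ *heavy* if $x_e>Wq_e$, which depends only on the earlier coordinates. Let $F$ be the set of heavy edges that belong to $Z$, and let $S=\sum_{e\text{ heavy}}x_e$. By (1), a heavy edge has $\mathrm{kl}(x_e\|q_e)\ge x_e(\ln W-1)$. So (2) gives $\mathbb E S=O(1)$.

*The set $F$ is small.* Let $\tilde\mu$ be the distribution that generates the coordinates in order, including $e$ with probability $Wq_e$ if it is heavy and with probability $q_e$ otherwise. After a history of $\nu$-probability zero, no edge counts as heavy. Using $1-y\ge\exp(-2y)$ for $0\le y\le1/2$, we get

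$$\frac{\tilde\mu(Z)}{\nu(Z)}\ge\eta\,\frac{\tilde\mu(Z)}{\mu(Z)}\ge\eta\,W^{|F|}\prod_{e\text{ heavy}}(1-Wq_e)\ge\eta\,W^{|F|}\exp(-2S).$$

The left side has expectation at most $1$ under $\nu$. By Markov's inequality, with probability $1-o(1)$ it is at most $\sqrt d$, and also $S\le(\ln d)/4$. In that case $W^{|F|}\le d/\eta\le\eta^{-2}$, which is the required bound on $|F|$.

*The value of $g$ is large.* Let $X$ be independent of $Z$ and contain each $e$ independently with probability $\rho_e$, where $\rho_e+(1-\rho_e)q_e=Hq_e$. If $Z$ were drawn from $\mu$, then $Z\cup X$ would have law $\mu'$. Given $Z\cup X=Y$, the set $Z$ would then be distributed as $\mathrm{thin}(Y)$. It follows that for $Z\sim\nu$, the law of $Z\cup X$ is $g\mu'/\mathbb E_\mu h$. Therefore

$$\Pr[g(Z\cup X)<\eta^2]\le\eta=o(1).$$

Let $Y'=(Z\setminus F)\cup X$. Since $Y'\cup F=Z\cup X$, the conclusion of the lemma holds for $Y'$ with probability $1-o(1)$.

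*The law of $Y'$ is close to $\mu'$.* Let $x'_e=0$ if $e$ is heavy, and $x'_e=x_e$ otherwise. Given the earlier coordinates of $Z$ and $X$, the edge $e$ belongs to $Y'$ with probability $y_e=\rho_e+(1-\rho_e)x'_e$. Thus $|y_e-Hq_e|\le|x'_e-q_e|$. Moreover,

$$(x'_e-q_e)^2\le2Wq_e\cdot\mathrm{kl}(x_e\|q_e).$$

For a non-heavy edge, this is the first bound in (1). For a heavy edge, the left side is $q_e^2$ and $\mathrm{kl}(x_e\|q_e)\ge q_e$. The upper bound in (1) now gives

$$\mathrm{kl}(y_e\|Hq_e)\le\frac{2(x'_e-q_e)^2}{Hq_e}\le\frac4{\sqrt H}\,\mathrm{kl}(x_e\|q_e).$$

The earlier coordinates of $Y'$ are determined by those of $Z$ and $X$. By the chain rule, convexity and (2), the relative entropy of the law of $Y'$ with respect to $\mu'$ is $O(H^{-1/2}\log d)=o(1)$. Pinsker's inequality finishes the proof. □

**Lemma 4.2.** *Let $\kappa=1/(3+8r/\xi)$, and fix a constant $A$. For all efficient tests $h$ and all $\eta\in[d^{-A},1/d]$,*

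$$\mathbb E_Qh\le\eta^{1/\kappa}\quad\Longrightarrow\quad\mathbb E_{P_{\tau_1}}h\le\eta .$$

*Proof.* Suppose that there are polynomial-size counterexamples $(h,\eta)$ for infinitely many $d$. Modify $h$ so that it first permutes the vertices at random. Neither expectation changes, and now $\mathbb E_{P_{\tau_1}}[h\mid U]>\eta$ for every $U$. Let $g(Y)=\mathbb E\,h(\mathrm{thin}(Y))$ and $m=\lfloor(4/\xi)\log_d(1/\eta)\rfloor=O(1)$.

Consider the following polynomial-size test. Given $Y$, estimate $g(Y\cup F)$ by sampling, for every $F$ with $|F|\le m$. Use additive error $\eta^2/4$ and total failure probability $2^{-d}$. Accept if some estimate is at least $3\eta^2/4$.

Under $P_{Hp,Hq_1}$, this test accepts with probability $1-o(1)$, by Lemma 4.1 applied conditionally on $U$.

Under $Q_{Hp}$ we have $\mathbb E\,g(Y)=\mathbb E_Qh$, and hence

$$\mathbb E\,g(Y\cup F)=\mathbb E[g(Y)\mid F\subseteq Y]\le(Hp)^{-|F|}\,\mathbb E_Qh\le d^{rm}\eta^{1/\kappa}.$$

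There are at most $d^{rm}$ sets $F$, and $d^{2rm}\le\eta^{-8r/\xi}$. So the probability that some $F$ has $g(Y\cup F)\ge\eta^2/2$ is at most $2\eta^{1/\kappa-2-8r/\xi}=2\eta$. The test therefore accepts with probability $o(1)$, contradicting Conjecture 2.3. □

### 4.2 Replacing the Likelihood Ratio by a Polynomial

For $F\subseteq\mathcal E$, let $V(F)$ be the set of vertices covered by $F$. For an integer $D\ge1$, define

$$L_t^e(Z)=\sum_{\substack{F\subseteq\mathcal E\setminus\{e\}\\|F|<D}}t^{|F|}\,\Pr[V(F)\subseteq U\mid e\subseteq U]\prod_{e'\in F}\frac{Z_{e'}-p}{p}.\tag{3}$$

Given $U$, a coordinate $e'\subseteq U$ has likelihood ratio $1+t(Z_{e'}-p)/p$ with respect to $Q$. So without the restriction $|F|<D$, the sum in (3) is the likelihood ratio of $P_t^e$ to $Q$ on the coordinates other than $e$. For constant $D$, it can be evaluated in polynomial time.

In the next lemma it is essential that $D$ does not depend on the size of the test.

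**Lemma 4.3.** *Fix $C_1>0$, and let $D=\lceil(C_1+1)/\xi\rceil$. For all $e\in\mathcal E$, all $t\in[0,\tau]$, and all efficient tests $f$ that ignore the coordinate $e$,*

$$\big|\mathbb E_{P_t^e}f-\mathbb E_Q[fL_t^e]\big|\le d^{-C_1}.$$

*Proof.* For $\theta\in[0,1]$, let $\varphi(\theta)=\mathbb E_{P^e_{\theta\tau_1}}f$. By the untruncated form of (3), $\varphi$ is a polynomial $\sum_j\varphi_j\theta^j$, and

$$\sum_{j<D}\varphi_j\theta^j=\mathbb E_Q[fL^e_{\theta\tau_1}].$$

Since $\mathbb E_Q|Z_{e'}-p|\le2p$, we have $|\varphi_j|\le(2N)^j$. We must show that $\varphi$ is close to its truncation for $\theta\le H^{-2}$.

Let $K=\lceil(D+1+r/\xi)/\kappa\rceil$, and note that $K>2D$. Let $s_i=2^{-i}/H$ for $0\le i\le I$, where $I$ is the first index with $s_I\le(4N)^{-2}$. Every $s_i$ is at least $d^{-O(1)}$. Let $u_i$ be the polynomial of degree less than $K$ that agrees with $\varphi$ at the points $s_i/K,\,2s_i/K,\dots,s_i$.

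*Approximation at each scale.* We first show that

$$|\varphi(\theta)-u_i(\theta)|\le s_i^D\qquad\text{for all }\theta\in[0,s_i].\tag{4}$$

Fix $s=s_i$ and $\theta\in[0,s]$. Lagrange interpolation gives $u_i(\theta)=\sum_{m=1}^K\beta_m\varphi(ms/K)$, where $1+\sum_m|\beta_m|\le\Lambda$ for a constant $\Lambda=\Lambda(K)$.

Let $T_\theta f(Y)$ be the expectation of $f$ after each coordinate of $Y$ is kept with probability $\theta$ and otherwise resampled with mean $p$. This operation turns $P^e_{\tau_1}$ into $P^e_{\theta\tau_1}$. Hence

$$\varphi(\theta)-u_i(\theta)=\mathbb E_{P^e_{\tau_1}}R,\qquad\text{where}\quad R=T_\theta f-\sum_{m=1}^K\beta_mT_{ms/K}f .$$

Clearly $|R|\le\Lambda$. Write $f=\sum_jf^{=j}$ for the orthogonal decomposition by degree in $L^2(Q)$, so that $T_\theta f=\sum_j\theta^jf^{=j}$. For $j<K$, the coefficient of $f^{=j}$ in $R$ is zero, because interpolation is exact on $\theta^j$. For $j\ge K$, it is at most $\Lambda s^K$ in absolute value. Thus $\mathbb E_QR^2\le\Lambda^2s^{2K}$.

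Consider the efficient test that estimates $R(Y)$ to within $\Lambda s^{K/2}$, with failure probability $2^{-d}$, and accepts if the estimate is at least $3\Lambda s^{K/2}$ in absolute value. Under $Q$ it accepts with probability at most $s^K/4+2^{-d}\le s^K$. Lemma 4.2, with $\eta=s^{\kappa K}\le1/d$, gives

$$\Pr_{P_{\tau_1}}\big[|R|\ge4\Lambda s^{K/2}\big]\le2s^{\kappa K}.$$

Conditioning on $e\subseteq U$ multiplies this probability by at most $N\le s^{-r/\xi}$. Therefore

$$|\mathbb E_{P^e_{\tau_1}}R|\le4\Lambda s^{K/2}+2\Lambda s^{\kappa K-r/\xi}\le6\Lambda s^{D+1}\le s^D,$$

which proves (4).

*Comparing the scales.* Let $u_{I+1}(\theta)=\sum_{j<K}\varphi_j\theta^j$. Since $2Ns_I\le\sqrt{s_I}/2$, on $[0,s_I]$ we have

$$|\varphi-u_{I+1}|\le\sum_{j\ge K}(2Ns_I)^j\le s_I^{K/2}\le s_I^D .$$

Together with (4), this gives $|u_i-u_{i+1}|\le2s_i^D$ on $[0,s_i/2]$ for all $0\le i\le I$.

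If a polynomial of degree less than $K$ is bounded in absolute value by $y$ on $[0,s]$, then its $j$-th coefficient is $O(ys^{-j})$. This follows by rescaling and the equivalence of norms in dimension $K$. Apply this fact to each $u_i-u_{i+1}$ and sum over $i$. For $j<D$, the $j$-th coefficient of $u_0$ then differs from $\varphi_j$ by

$$O\Big(\sum_is_i^{D-j}\Big)=O(s_0^{D-j}).$$

For $j\ge D$, the $j$-th coefficient of $u_0$ is $O(s_0^{-j})$, because $|u_0|\le2$ on $[0,s_0]$. So for $\theta\le s_0^2=H^{-2}$,

$$\Big|\varphi(\theta)-\sum_{j<D}\varphi_j\theta^j\Big|\le s_0^D+\sum_{j<D}O(s_0^{D+j})+\sum_{D\le j<K}O(s_0^j)=O(H^{-D})\le d^{-C_1}.\qquad\square$$

We now define the deletion rates. By equivalence of norms, there is a constant $c_0=c_0(D)\in(0,1]$ such that $\int_0^1|u(x)|\,dx\ge c_0|u(0)|$ for every polynomial $u$ of degree less than $D$. Put

$$\bar L_e(Z)=\frac1\tau\int_0^\tau L_t^e(Z)\,dt,\qquad w_e(Z)=\max\{\bar L_e(Z),\,c_0\}.$$

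The function $w_e$ ignores the coordinate $e$ and is computable in polynomial time. It satisfies $c_0\le w_e\le(N/p)^D$.

**Lemma 4.4.** *For all large $d$ and all $e\in\mathcal E$, we have $\mathbb E_Q|w_e-\bar L_e|\le2d^{-C_1}$.*

*Proof.* Write $y_-=\max(-y,0)$. Fix $t\in[0,\tau]$, and apply Lemma 4.3 to the efficient test $f$ that accepts when $L_t^e<0$. Since $\mathbb E_{P_t^e}f\ge0$, we get

$$\mathbb E_Q(L_t^e)_-=-\mathbb E_Q[fL_t^e]\le d^{-C_1}.$$

For each fixed $Z$, the map $t\mapsto L_t^e(Z)$ is a polynomial of degree less than $D$ that equals $1$ at $t=0$. Hence

$$\bar L_e=\frac1\tau\int_0^\tau|L_t^e|\,dt-\frac2\tau\int_0^\tau(L_t^e)_-\,dt\ \ge\ c_0-\frac2\tau\int_0^\tau(L_t^e)_-\,dt .$$

So $0\le w_e-\bar L_e\le\frac2\tau\int_0^\tau(L_t^e)_-\,dt$. Taking expectations proves the lemma. □

### 4.3 The Sampler

Given $C$, let $C_1=C+r$, and take $D$, $c_0$ and $w_e$ as above. Define

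$$\sigma=\frac{(1-p)\pi\tau}p,\qquad\lambda=\frac1{1+N\sigma(N/p)^D},\qquad J=\Big\lceil\frac{(r+1)\ln d}{c_0\lambda\sigma}\Big\rceil .$$

Then $\sigma=\Theta(\ell^b/d^a)=o(1)$ and $\lambda\sigma J=\Theta(\log d)$, and $J$ is polynomial in $d$.

---

**Algorithm 1** Sampling a Covered Hypergraph

1. Draw $Z\sim Q$.
2. Repeat $J$ times, each time making exactly one of the following moves:
   - (a) With probability $\lambda$, choose and record a uniformly random set $U$ of $\ell$ vertices. Add each $r$-subset of $U$ to $Z$ independently with probability $\tau$.
   - (b) For each $e\in Z$, with probability $\lambda\sigma w_e(Z)$, the move is to delete $e$.
   - (c) With the remaining probability, do nothing.
3. Return $Z$ and the recorded sets.

---

By the choice of $\lambda$, the probabilities in (a) and (b) sum to at most $1$. Let $\mathcal Mf(Z)$ be the expected value of $f$ after one move from $Z$.

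**Lemma 4.5.** *For all efficient tests $f$, we have $|\mathbb E_Q[\mathcal Mf-f]|\le4\lambda\sigma pN\,d^{-C_1}$.*

*Proof.* Let $\Delta_ef(Z)=f(Z\cup\{e\})-f(Z\setminus\{e\})$. Move (a) turns $Q$ into $P_\tau$, so

$$\mathbb E_Q[\mathcal Mf-f]=\lambda\big(\mathbb E_{P_\tau}f-\mathbb E_Qf\big)-\lambda\sigma\sum_e\mathbb E_Q[Z_e\,w_e\,\Delta_ef].\tag{5}$$

Neither $w_e$ nor $\Delta_ef$ depends on $Z_e$. Hence $\mathbb E_Q[Z_ew_e\Delta_ef]=p\,\mathbb E_Q[w_e\Delta_ef]$.

Given $U$, the expectation of $f$ under $P_t$ is multilinear in the edge probabilities. Its derivative in $t$ is $(1-p)\sum_{e\subseteq U}\mathbb E_{P_t}[\Delta_ef\mid U]$. Averaging over $U$ and integrating, we get

$$\mathbb E_{P_\tau}f-\mathbb E_Qf=(1-p)\pi\sum_e\int_0^\tau\mathbb E_{P_t^e}\Delta_ef\,dt .$$

Since $(1-p)\pi\tau=\sigma p$, the right side of (5) equals

$$\lambda\sigma p\sum_e\Big(\frac1\tau\int_0^\tau\mathbb E_{P_t^e}\Delta_ef\,dt-\mathbb E_Q[w_e\Delta_ef]\Big).$$

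The function $\Delta_ef$ is a difference of two efficient tests that ignore $e$. By Lemma 4.3, the first term in the parentheses is within $2d^{-C_1}$ of $\mathbb E_Q[\bar L_e\Delta_ef]$. By Lemma 4.4 and the bound $|\Delta_ef|\le1$, so is the second. Summing over the $N$ edges proves the lemma. □

*Proof of Theorem 1.3.* Algorithm 1 runs in polynomial time. We first prove item 1. The number $M$ of recorded sets is binomial with mean $\lambda J=\Theta(d^a\ell^{-b}\log d)$, so $M\le2\lambda J$ with probability $1-o(1)$.

While an edge is present, each move deletes it with probability at least $c_0\lambda\sigma$. A given initial edge therefore escapes deletion throughout with probability at most $(1-c_0\lambda\sigma)^J\le d^{-r-1}$. By a union bound, with probability at least $1-1/d$ every initial edge is deleted at some time. In that case every edge of the output was added by a move of type (a), and so lies inside a recorded set.

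For item 2, let $f$ be a test of polynomial size. For $0\le j\le J$, the function $\mathcal M^jf$ is computed by the test that makes $j$ moves and then applies $f$. All these tests have size bounded by a single polynomial, so Lemma 4.5 applies to all of them once $d$ is large. The advantage of $f$ is

$$\big|\mathbb E_Q[\mathcal M^Jf-f]\big|\le\sum_{j=0}^{J-1}\big|\mathbb E_Q[\mathcal M(\mathcal M^jf)-\mathcal M^jf]\big|\le4\lambda\sigma J\,pN\,d^{-C_1}=O(d^{\,a-r-C}\log d).$$

Since $a<r$, this is at most $d^{-C}$ for large $d$. □

## 5 A Matching Upper Bound

In the minimum $k$-union problem, one is given $n$ sets, possibly with repetitions, and a number $j$. The task is to choose $j$ of the sets with the smallest union. We use the following result.

**Lemma 5.1** ([CDM17, Theorem 1.6])**.** *For every constant $\varepsilon>0$, minimum $k$-union has a polynomial-time $O(n^{1/4+\varepsilon})$-approximation.*

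*Proof of Theorem 1.2.* Let $\alpha=O(n^{1/4+\varepsilon/2})$ be a ratio given by Lemma 5.1. For records $x$ and $y$, let $S_{x,y}$ be the set of attributes on which they differ. Every group $G$ satisfies $\mathrm{nc}(G)\le|\bigcup_{y\in G}S_{x,y}|$, with equality if $x\in G$.

We first cover the table greedily by groups that may overlap. Let $R$ be the set of uncovered records. For each $x\in R$ and each $1\le j\le\min(k,|R|)$, apply Lemma 5.1 twice to the sets $S_{x,y}$: once to choose $j$ records from $R$, and once to choose $k$ records from the whole table. The chosen records form a candidate $G$ with $k\le|G|\le2k$. Add to the cover the candidate that minimizes $|G|\,\mathrm{nc}(G)/j$, and repeat.

By averaging, some optimal group $O$ meets $R$ and satisfies $|O|\,\mathrm{nc}(O)/|O\cap R|\le\mathrm{OPT}/|R|$. Take $x\in O\cap R$ and $j=\min(k,|O\cap R|)$. The corresponding candidate has $\mathrm{nc}(G)\le2\alpha\,\mathrm{nc}(O)$, and $k/j\le|O|/|O\cap R|$. Each step therefore pays at most $4\alpha\,\mathrm{OPT}/|R|$ per newly covered record. The whole cover costs at most $4\alpha(1+\ln n)\,\mathrm{OPT}$.

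We then remove overlaps as in [MW04]. Suppose that two groups share a record. If one of them has more than $k$ records, delete the shared record from it. Otherwise merge the two groups. Because they intersect, $\mathrm{nc}(G\cup G')\le\mathrm{nc}(G)+\mathrm{nc}(G')$.

Each operation decreases $\sum_G|G|$, keeps all sizes in $[k,2k]$, and does not increase $\sum_G\mathrm{nc}(G)$. We end with a partition whose cost is at most twice that of the cover, which is $O(n^{1/4+\varepsilon})\cdot\mathrm{OPT}$. □

## References

[AFK+05] G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Approximation algorithms for k-anonymity. *Journal of Privacy Technology*, 2005.

[ALWZ25] K. Aydin, H. Lin, D. P. Woodruff, and P. Zhong. Nearly-linear time and massively parallel algorithms for k-anonymity. In *NeurIPS*, 2025.

[Bar88] A. D. Barbour. Stein's method and Poisson process convergence. *Journal of Applied Probability*, 25A, 1988.

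[BBK+21] A. S. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. In *COLT*, 2021.

[BCC+10] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest k-subgraph. In *STOC*, 2010.

[BDVD11] P. Bonizzoni, G. Della Vedova, and R. Dondi. Anonymizing binary and small tables is hard to approximate. *Journal of Combinatorial Optimization*, 22, 2011.

[BHK+19] B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 48(2), 2019.

[CDK12] E. Chlamtáč, M. Dinitz, and R. Krauthgamer. Everywhere-sparse spanners via dense subgraphs. In *FOCS*, 2012.

[CDM17] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *SODA*, 2017. Numbering follows arXiv:1611.07866.

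[DL93] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[DMW25] A. Dhawan, C. Mao, and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. *Random Structures & Algorithms*, 2025. arXiv:2304.08135.

[Dug14] S. Dughmi. On the hardness of signaling. In *FOCS*, 2014.

[FKNP21] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2), 2021.

[FS26] D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

[HS24] S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. In *STOC*, 2024.

[KT12] B. Kenig and T. Tassa. A practical approximation algorithm for optimal k-anonymity. *Data Mining and Knowledge Discovery*, 25, 2012.

[KVWX23] P. K. Kothari, S. S. Vempala, A. S. Wein, and J. Xu. Is planted coloring easier than planted clique? In *COLT*, 2023.

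[KZ09] F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Physical Review Letters*, 102, 2009.

[MNSZ22] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[MW04] A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. In *PODS*, 2004.

[NR25] A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. In *FOCS*, 2025.

[PS07] H. Park and K. Shim. Approximate algorithms for k-anonymity. In *SIGMOD*, 2007.

[Swe02] L. Sweeney. k-anonymity: a model for protecting privacy. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 10(5), 2002.
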